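# The Lifetime of a Potential Stored in Network Weights: Tight Bounds for Soft Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long the initialization of a neural network can take the place of potential-based reward shaping. In tabular soft Q-learning, the two are known to be interchangeable forever. We give a two-state task, with noisy rewards and a correct potential, in which they are not. A ReLU network with one hidden layer that receives the potential through its rewards has accurate Q-values at every step. If the potential is placed in the initial weights instead, the longest it can survive is $\Theta(\lambda^{-2}\min\{W,\lambda^{-1}\})$ steps, where $\lambda$ is the learning rate and $W$ bounds the norm of the initial weights. Thus no width and no choice of weights gets past $O(\lambda^{-3})$ steps, and one hidden unit attains this order. A second hidden layer removes the weight-independent limit.

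## I. Introduction

Prior knowledge about a reinforcement learning task is often expressed as a potential $\phi$ on states. Potential-based reward shaping (PBRS) delivers it by adding $\gamma\phi(s')-\phi(s)$ to each reward [1]. Alternatively, $\phi$ can be added once to the initial Q-values. With a table of values, both methods produce the same updates. Wiewiora proved this for Q-learning [2], and Xiao et al. proved it for soft Q-learning [3, Proposition 2].

Remark 1 of [3] warns that the equivalence may fail with a function approximator. A failure of exact equality could be harmless, however. One might hope that a sufficiently wide network, with carefully chosen weights, would stay close to the shaped agent for as long as required.

We show that this is false for ReLU networks with one hidden layer, and we find exactly how long such a network can keep up. For an explicit task, our results are the following:

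- The shaped agent prefers the optimal action at every step, for every realization of the rewards.
- The initialized agent loses the potential within $O(\lambda^{-2}\min\{W,\lambda^{-1}\})$ steps with high probability, at every width. The case $W=\infty$ is included.
- One hidden unit matches this bound for all sufficiently large $W$.
- With two hidden layers and unrestricted weights, the potential can be kept for any prescribed time.

Section II reviews earlier work, and Section III describes the task. Section IV analyzes the weight updates. Sections V and VI treat the shaped and the initialized agent. Section VII considers a second hidden layer, and Section VIII concludes.

## II. Related Work

Beyond the tabular results in [2], [3], constant reward shifts were related to the initialization of deep Q-functions in [4]. Potentials in the span of fixed linear features were studied in [5]. A recent survey cautions against asserting the equivalence for nonlinear approximators [6]. We know of no earlier bound on how long the best initialization can imitate shaping.

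The authors of [7] observed that deep Q-learning agents return to catastrophic states after they stop sampling them. Prior knowledge is kept outside the trainable network in [8] and [9]. Our example is a case in which no choice of initial weights can replace such a device.

The mechanism behind our bound is known from supervised learning. Label noise drives stochastic gradient descent towards weights with small gradients, on a time scale of $\lambda^{-2}$ [10]–[13]. These analyses take $\lambda\to0$ for a fixed model, or restrict $\lambda$ in terms of the model and its initialization. Here $\lambda$ is fixed first, and the width and weights may depend on it arbitrarily. This changes the exponent from 2 to 3.

Section IV uses the balance law for ReLU units [14] and its decay under finite steps [15]. Section VII uses Richardson extrapolation. The power of specially designed initializations of deep networks was demonstrated in [16].

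## III. Preliminaries

### A. Soft Q-learning and learnability

For a temperature $\alpha>0$, the soft value is $V(s)=\alpha\log\sum_a e^{Q(s,a)/\alpha}$, and the policy is $\pi(a|s)=e^{(Q(s,a)-V(s))/\alpha}$ [17]. The sum runs over the actions available at $s$. Writing $Q_k=Q_{\omega_k}$, the weights are updated by
$$\omega_{k+1}=\omega_k+\lambda\delta_k\nabla_\omega Q_k(s_k,a_k),\qquad \delta_k=r_k+\gamma V_k(s_{k+1})-Q_k(s_k,a_k).$$

As in [3], two agents share the learning rate and the experience. The *shaped agent* $L$ adds $\gamma\phi(s_{k+1})-\phi(s_k)$ to $r_k$. The *initialized agent* $L'$ uses the original rewards, and starts from any weights for which $Q'_0=Q_0+\phi$.

**Definition 1 (Lifetime).** The lifetime $T$ at tolerance $\varepsilon$ is the first step $k$ at which
$$\max_{s,a}\big|(Q'_k-Q'_0)(s,a)-(Q_k-Q_0)(s,a)\big|>\varepsilon .$$

Proposition 2 of [3] says that $T=\infty$ for tables, even when $\varepsilon=0$.

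### B. A two-state puddle

State $1$ is the edge of a puddle, where the agent can jump (action $1$) or walk (action $-1$). State $-1$ is dry ground, where it can only walk. Each action moves the agent to the other state, and $s_0=1$. Fix $\gamma\in[0,1)$ and $M>0$. The mean rewards, optimal unregularized values and potential are:

| $(s,a)$ | mean reward | $Q^*(s,a)$ | $\phi(s)$ |
|---|---|---|---|
| $(1,1)$ | $-M$ | $-M$ | $-2M$ |
| $(1,-1)$ | $-2M$ | $-2M$ | $-2M$ |
| $(-1,-1)$ | $\gamma M$ | $0$ | $0$ |

The reward at step $k$ is its mean plus $\xi_k$, where the $\xi_k$ are independent and uniform on $\{-1,1\}$. The potential is correct in the sense that $Q^*-\phi$ depends only on the action. The shared experience is the optimal trajectory, $a_k=s_k$.

Each agent uses a network of some width $m$,
$$Q_\omega(s,a)=c_a+\sum_{j=1}^m v_{aj}(w_js+b_j)_+ .$$
All weights are trained, and the derivative of $(\cdot)_+$ at zero is taken to be zero. The two agents may have different widths. Let $R=2/(1-\gamma)$. We assume:

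- **A1**: $M\ge1200R$, and the tolerance is $\varepsilon=M/8$.
- **A2**: $0<\alpha\le1/\log(1/\lambda)$.
- **A3**: $L$ starts with $c_1=M$ and $c_{-1}=0$. Its remaining weights have Euclidean norm at most $1$.

Constants, including those in $O(\cdot)$, depend only on $\gamma$ and $M$, and $\lambda$ is sufficiently small in terms of these. *With high probability* means with probability tending to one as $\lambda\to0$, uniformly in the widths, the weights and $\alpha$.

### C. Bellman errors

Let $\hat Q=Q+\phi$ for $L$, and $\hat Q=Q'$ for $L'$. For either agent, define the error and the margin in favor of jumping by
$$x_k=\hat Q_k-Q^*,\qquad g_k=\hat Q_k(1,1)-\hat Q_k(1,-1).$$
At a visit to $s$,
$$\delta_k=\xi_k+\mu_k,\qquad \mu_k=\gamma x_k(-s,-s)+\gamma\nu_k-x_k(s,s).\tag{1}$$
Here $\nu_k=0$ if $s=1$, and $\nu_k=\alpha\log(1+e^{-g_k/\alpha})$ otherwise. By **A2**, $0\le\nu_k\le1$ when $g_k\ge0$, and $\nu_k\le\lambda$ when $g_k\ge1$. The term $\mu_k$ is determined before $\xi_k$ is drawn.

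## IV. Weight Dynamics

Put $y_{sj}=(w_js+b_j)/\sqrt2$, which is an orthogonal change of coordinates, and put $\rho_k=\sqrt2\lambda\delta_k$. Unit $j$ is *active at $s$* if $y_{sj}>0$. A visit to $s$ adds $\lambda\delta_k$ to $c_s$. For each unit active at $s$, it changes $(y,v)=(y_{sj},v_{sj})$ by
$$(y,v)\longmapsto(y+\rho_kv,\ v+\rho_ky).\tag{2}$$
Nothing else changes. In particular, a unit that switches off at $s$ stays off at $s$.

With sums taken over the units active at $s$, define
$$E_k(s)=\sum(y_{sj}^2+v_{sj}^2),\qquad f_k(s)=\sqrt2\sum y_{sj}v_{sj}.$$
Also let $D_k=\sqrt2\sum_jv_{-1,j}(y_{1j})_+$. Then $Q_k(s,s)=c_s(k)+f_k(s)$, and
$$Q_k(-1,-1)-Q_k(1,-1)=f_k(-1)-D_k,\tag{3}$$
$$|f_k(s)|\le E_k(s),\qquad |D_k|\le\sqrt2\,\|v_{-1}(k)\|\sqrt{E_k(1)}.\tag{4}$$

The next three lemmas hold for either agent and for every reward sequence.

**Lemma 1.** If $s_k=s$ and $|\rho_k|\le1/2$, then $x_{k+1}(s,s)=x_k(s,s)+\eta_k\delta_k$, where
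$$\lambda\big(1+\tfrac23E_{k+1}(s)\big)\le\eta_k\le\lambda\big(1+3E_k(s)\big).$$

*Proof.* The output bias contributes $\lambda$ to $\eta_k$. A unit that stays active contributes $2\lambda(y^2+v^2+\rho_kyv)$. This lies between $\frac32\lambda(y^2+v^2)$ and $\frac52\lambda(y^2+v^2)$, and the unit's squared norm grows by a factor of at most $9/4$. A unit that switches off has $0<y\le-\rho_kv$. It contributes $-2\lambda yv/\rho_k\in(0,2\lambda v^2]$. Summing over units proves the claim. ∎

**Lemma 2.** Fix a state $s$, omitted from $E$ and $f$, and steps $i\le k$. Suppose that $|\rho_t|\le1/2$ for $i\le t<k$, and $|x_t(s,s)|\le B$ for $i\le t\le k$. Over the visits to $s$ in $[i,k)$, let
$$P=\prod(1+\rho_t),\qquad N=\prod(1-\rho_t),\qquad \Sigma=\sum\rho_t^2 .$$
Let $\Lambda=2B+1+|f_i|+\log(1+E_i)$. Then:

(a) $\max\{P,N\}\le e^{2\Lambda-\Sigma/3}$ and $E_k\le E_i\,e^{4\Lambda-2\Sigma/3}$;

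(b) $E_k\le E_i+3\Lambda$;

(c) $\|v_s(k)-v_s(i)\|\le3\sqrt{E_i+E_k}$.

*Proof.* Let $\Delta=c_s(k)-c_s(i)$, so that $\sum\rho_t=\sqrt2\Delta$. Since $\log(1+\rho)\le\rho-\rho^2/3$ for $|\rho|\le1/2$,
$$P\le e^{\sqrt2\Delta-\Sigma/3},\qquad N\le e^{-\sqrt2\Delta-\Sigma/3}.$$
Let $X=\sum(y+v)^2$ and $\bar X=\sum(y-v)^2$, summed over active units. Then $2E=X+\bar X$ and $2\sqrt2f=X-\bar X$. The active set only shrinks, so (2) gives $X_k\le P^2X_i$ and $\bar X_k\le N^2\bar X_i$.

Suppose that $\Delta\ge0$. Then $-f_k\le\bar X_k/(2\sqrt2)\le E_ie^{-\Delta}$, and
$$\Delta=x_k(s,s)-x_i(s,s)+f_i-f_k\le2B+|f_i|+E_ie^{-\Delta}.$$
Either $\Delta\le\log(1+E_i)$ or the last term is at most $1$. In both cases $\Delta\le\Lambda$. The case $\Delta<0$ is symmetric, with $X$ in place of $\bar X$. Hence $|\Delta|\le\Lambda$, which gives (a).

For (b), note that $E^2-2f^2=X\bar X$ and $PN\le1$. Therefore $E_k^2\le E_i^2+2f_k^2$. Moreover, $|f_k|\le|f_i|+2B+|\Delta|\le2\Lambda$.

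For (c), only the units active at step $i$ move. Each update multiplies $v^2-y^2$ by $1-\rho_t^2$. Just before a unit switches off, it has $y^2\le v^2/4$. At that moment $v^2\le\frac43(v^2-y^2)$, which is at most $4/3$ of the value of $v^2$ at step $i$. Its final update does not increase $|v|$. Thus, at step $k$, the moving units have $\sum v^2\le\frac43E_i+E_k$. The triangle inequality gives (c). ∎

**Lemma 3.** Suppose that $|x_0(s,s)|\le1$ and $\lambda(E_0(s)+R)\le1/25$ for both $s$, and that $g_t\ge0$ for $t<k$. Then $|\delta_t|\le2R$ for $t<k$. Moreover, for $t\le k$ and both $s$,
$$|x_t(s,s)|\le R,\qquad E_t(s)\le8(E_0(s)+R).$$

*Proof.* Assume the displayed bounds up to a step $t<k$, and let $s=s_t$. By (1), $\delta_t+x_t(s,s)$ has magnitude at most $2+\gamma R=R$. Hence $|\delta_t|\le2R$ and $|\rho_t|\le1/2$. Lemma 1 gives $0<\eta_t\le25\lambda(E_0(s)+R)\le1$. So $x_{t+1}(s,s)$ is a convex combination of two numbers in $[-R,R]$. Lemma 2(b), with $i=0$ and $\Lambda\le2R+1+2E_0(s)$, then bounds $E_{t+1}(s)$. ∎

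## V. Shaping Keeps the Potential

**Proposition 1.** For every reward sequence and every $k$, the shaped agent has $\|x_k\|_\infty\le M/16$. In particular, $g_k\ge7M/8$.

*Proof.* By **A3**, $E_0(s)\le1$ and $\|x_0\|_\infty\le1$. Suppose that the claim holds before step $k$. Lemma 3 gives $|x_k(s,s)|\le R$ and $E_k(s)\le12R$. Lemma 2(c) gives $\|v_{-1}(k)\|\le1+3\sqrt{13R}\le12\sqrt R$, so $|D_k|\le60R$ by (4). Finally, by (3),
$$|x_k(1,-1)|=|x_k(-1,-1)-f_k(-1)+D_k|\le73R\le M/16.\qquad∎$$

**Remark 1.** By **A2**, the policy of $L$ gives probability at most $\lambda^{7M/8}$ to walking into the puddle. If $L$ generates the experience with its own policy, it therefore follows the optimal trajectory for $O(\lambda^{-3})$ steps with high probability. Both parts of Theorem 1 below then hold with high probability for this on-policy experience.

## VI. Initialization Loses the Potential

Each noisy update shrinks the active hidden units by a factor $1-\Theta(\lambda^2)$, and only a drift of the output bias can compensate. A bias of size $F$ can do so for about $F/\lambda^2$ steps. However, the hidden units must cancel this bias in the output. That raises the effective learning rate $\eta_k$ to order $\lambda F$, so $F$ cannot exceed order $1/\lambda$. The main result shows that no other use of the weights does better.

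**Theorem 1.** There are constants $c,C>0$ and $W_0\ge1$ such that the following hold for every $W\in[W_0,\infty]$.

(i) For every width and all initial weights of $L'$ with norm at most $W$, with high probability,
$$T\le C\lambda^{-2}\min\{W,\lambda^{-1}\}.$$

(ii) There is an agent $L'$ with one hidden unit and initial norm at most $W$ such that, for every reward sequence,
$$T\ge c\lambda^{-2}\min\{W,\lambda^{-1}\}.$$

*Proof of (i).* All quantities refer to $L'$. Let $T'$ be the first step at which $\|x_k\|_\infty>M/4$. Proposition 1 gives $T\le T'$. For $k<T'$, we have $\nu_k\le\lambda$, $|\delta_k|\le M$ and $|\rho_k|\le1/2$. By (3), we also have
$$\tfrac32M\le f_k(-1)-D_k\le\tfrac52M.\tag{5}$$

Call step $k$ *aligned* if $\xi_k$ has the sign of $\mu_k$, counting zero as positive. The steps are aligned independently with probability $1/2$. An aligned step has $|\delta_k|\ge1$, and so $\rho_k^2\ge2\lambda^2$.

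*Step 1: the bound $O(W\lambda^{-2})$.* Let $W<\infty$. We have $E_0(s)\le W^2$ and $|f_0(s)|\le|Q'_0(s,s)|+|c_s(0)|\le2M+W$. Before $T'$, Lemma 2 therefore applies from $i=0$ with $\Lambda=O(W)$.

Let $k=\lceil C_1W\lambda^{-2}\rceil$. With high probability, each state has at least $k/5$ aligned visits before step $k$, so $\Sigma\ge2C_1W/5$. If $T'>k$ and $C_1$ is large enough, Lemma 2(a) gives $E_k(s)\le W^{-2}$ for both states. Lemma 2(c) gives $\|v_{-1}(k)\|\le6W$. By (4),
$$|f_k(-1)-D_k|\le10,\tag{6}$$
which contradicts (5).

The remaining steps prove $T'=O(\lambda^{-3})$ with no bound on the weights. The difficulty is that $v_{-1}$ may be enormous. Tiny hidden activations can then carry a large $D_k$, and units that switch off can replenish it.

*Step 2: the active units become small.* With high probability, each state $s$ has an aligned visit at some step $t<1/\lambda$. If $T'>t+1$, then Lemma 1 gives
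$$\tfrac23\lambda E_{t+1}(s)\le|\eta_t\delta_t|\le M/2,$$
so $E_{t+1}(s)\le M/\lambda$. Lemma 2 now applies from $i=t+1$ with $\Lambda=O(1/\lambda)$.

Let $k_1=\lceil C_2\lambda^{-3}\rceil$. With high probability, each state has at least $k_1/5$ aligned visits between $1/\lambda+1$ and $k_1$. For large enough $C_2$, Lemma 2(a) then gives $E_k(s)\le\lambda$ whenever $k_1\le k<T'$.

*Step 3: the errors on the visited pairs become small.* For these $k$, Lemma 1 and (1) give, at a visit to $s$,
$$x_{k+1}(s,s)=(1-\lambda)x_k(s,s)+\lambda\gamma x_k(-s,-s)+\lambda\xi_k+O(\lambda^2).$$
The linear part of each update is nonexpansive in the maximum norm. Two consecutive updates contract by the factor $1-\lambda(1-\gamma)$. Unrolling from $k_1$,
$$x_k(s,s)=O\big(e^{-\lambda(1-\gamma)(k-k_1)/2}\big)+O(\lambda)+\sum_{t=k_1}^{k-1}a_{skt}\xi_t,$$
where the coefficients are deterministic and $\sum_ta_{skt}^2=O(\lambda)$. By Hoeffding's inequality, the last sum exceeds $\lambda^{1/3}/2$ in magnitude with probability $e^{-\Omega(\lambda^{-1/3})}$.

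Put $k_2=k_1+\lceil\lambda^{-3}\rceil$ and $k_3=k_2+\lceil\lambda^{-3}\rceil$. A union bound shows that, with high probability, $T'>k_3$ implies
$$|x_k(s,s)|\le\lambda^{1/3}\quad\text{and}\quad E_k(s)\le\lambda\quad\text{for both }s\tag{7}$$
at every $k\in[k_2,k_3]$.

*Step 4: units rarely switch off.* Let $\zeta$ be the first $k\ge k_2$ such that $k\ge T'$, or (7) fails, or $k=k_3$. This is a stopping time, and $|\mu_k|\le3\lambda^{1/3}$ on $[k_2,\zeta)$. For $k_2\le k\le\zeta$, define
$$\tau_k=\sum_{k_2\le t<k,\ s_t=1}\operatorname{artanh}\rho_t .$$
The function $\delta\mapsto\operatorname{artanh}(\sqrt2\lambda\delta)-\delta\operatorname{artanh}(\sqrt2\lambda)$ vanishes at $\pm1$ and has derivative $O(\lambda^3)$ on $[-2,2]$. Hence
$$\tau_k=\frac{\operatorname{artanh}(\sqrt2\lambda)}{\lambda}\big(c_1(k)-c_1(k_2)\big)+O\big((k-k_2)\lambda^{10/3}\big).$$
Before $\zeta$, the change in $c_1$ is $O(\lambda^{1/3})$ by (4) and (7). The final step adds $O(\lambda)$. Thus $|\tau_k|=O(\lambda^{1/3})$ on $[k_2,\zeta]$.

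Call a visit $k\in[k_2,\zeta)$ to state $1$ *extremal* if $\tau_k$ is the maximum or the minimum of $\tau_{k_2},\dots,\tau_k$. Given the past, an extremal visit increases the range of $\tau$ by at least $\lambda$ with probability at least $1/2$. The expected number of extremal visits is therefore $O(\lambda^{-2/3})$. By Markov's inequality, there are at most $\lambda^{-5/6}$ of them with high probability.

Consider a unit that is active at state $1$ at step $k_2$, with weights $(y,v)$. Take the products $P,N$ from $k_2$. Up to and including the update that switches the unit off, (2) gives
$$y(k)=\sqrt{PN}\,(y\cosh\tau_k+v\sinh\tau_k).$$
This has the sign of $y+v\tanh\tau_k$, which is monotone in $\tau_k$. A unit can therefore switch off only when $\tau$ leaves the interval spanned by its earlier values. The next visit to state $1$, if it precedes $\zeta$, is then extremal.

With high probability, $T'>k_3$ thus implies that the active set at state $1$ is constant on some interval $[i,k]\subseteq[k_2,k_3]$ with $s_i=1$ and $k-i\ge\lambda^{-13/6}/2$.

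*Step 5: the potential decays on this interval.* Summing over that active set, let
$$Y_t=\sqrt2\sum_jv_{-1,j}(i)\,y_{1j}(t),\qquad Z_t=\sqrt2\sum_jv_{-1,j}(i)\,v_{1j}(t).$$
The pair $(Y,Z)$ follows (2) at visits to state $1$, and is otherwise constant. We have $Y_i=D_i$ and $Y_{i+1}=D_{i+1}$. Both have magnitude at most $3M$, by (5) and (7). Since $Y_{i+1}=Y_i+\rho_iZ_i$ and $|\rho_i|\ge\lambda$, it follows that $|Z_i|\le6M/\lambda$.

On $[i,k]$, Lemma 2 applies with $\Lambda=O(1)$ and $\Sigma\ge\lambda^{-1/6}/4$. With $P,N$ now taken from $i$,
$$|Y_k|\le(|Y_i|+|Z_i|)\max\{P,N\}=O\big(\lambda^{-1}e^{-\lambda^{-1/6}/12}\big).$$
Lemma 2(c) and (7) give
$$|D_k-Y_k|\le\sqrt2\,\|v_{-1}(k)-v_{-1}(i)\|\sqrt{E_k(1)}\le6\lambda .$$
Also $|f_k(-1)|\le\lambda$. For small $\lambda$, these three estimates contradict (5). Hence $T'\le k_3=O(\lambda^{-3})$ with high probability. ∎

*Proof of (ii).* Let $F=\min\{W/4,\,1/(100\lambda)\}$. For large $W_0$ and small $\lambda$, we have $F\ge400R$. Give the hidden unit the weights
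$$y_1=v_1=(F/\sqrt2)^{1/2},\qquad y_{-1}=-1 .$$
Choose $c_1$, $c_{-1}$ and $v_{-1}$ so that $Q'_0=Q_0+\phi$. Then $|D_0+2M|\le2$. The norm of the weights is $F+O(\sqrt F)$, which is at most $W$ if $W_0$ is large. Since $E_0(1)=\sqrt2F$ and $E_0(-1)=0$, the initial conditions of Lemma 3 hold.

We prove by induction that $\|x_k\|_\infty\le M/16$ for $k\le F/(1600R^2\lambda^2)$. Assume this before step $k$. Lemma 3 gives $|x_k(s,s)|\le R$, and at state $1$ it gives $\Sigma\le8R^2\lambda^2k$.

By (2), $y_1=v_1>0$ persists. So $f_k(1)=FP^2$ and $D_k=D_0P$. Since $0\le\rho-\log(1+\rho)\le\rho^2$ for $|\rho|\le1/2$, the change in $c_1$ is within $\Sigma$ of $(\log P)/\sqrt2$. The change in $Q'(1,1)$ is at most $2R$, and therefore
$$\big|F(P^2-1)+(\log P)/\sqrt2\big|\le2R+\Sigma\le F/100 .$$
The two terms on the left have the same sign, so $|P-1|\le1/100$. It follows that
$$|x_k(1,-1)|=\big|x_k(-1,-1)+(D_0+2M)+D_0(P-1)\big|\le R+2+\tfrac{3M}{100}\le\tfrac M{16}.$$
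This completes the induction. By Proposition 1, the estimates of the two agents differ by at most $M/8$ throughout these steps. ∎

For moderate weights, losing the potential also reverses the policy.

**Corollary 1.** Suppose that the initial norm of $L'$ is at most $W$, where $1\le W\le\lambda^{-1/2}/10$. With high probability, $L'$ prefers walking into the puddle to jumping at some step $k=O(W\lambda^{-2})$.

*Proof.* Take $k$ as in Step 1, and suppose that $g_t\ge0$ for all $t\le k$. Lemma 3 then supplies the hypotheses of Lemma 2. On the event of Step 1, we obtain (6), and so
$$Q'_k(1,-1)\ge-R-10>-M+R\ge Q'_k(1,1).$$
This contradicts $g_k\ge0$. ∎

**Remark 2.** The lemmas extend with the same proofs to nonincreasing learning rates $\lambda_k\le\lambda$. If $\sum\lambda_k^2=\infty$, the aligned steps make $\Sigma$ diverge almost surely at both states. Lemma 2 and (5) then give $T<\infty$ almost surely for every initialization. If $\sum\lambda_k^2\le F/(1600R^2)$, the construction in (ii) has $T=\infty$.

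## VII. A Second Hidden Layer

With one hidden layer, all active units obey the same linear map (2). A second layer lets different units learn at different rates. A suitable combination of them then behaves like a unit with learning rate zero.

**Proposition 2.** For every integer $K\ge1$, there is an agent $L'$ with two hidden ReLU layers, each of width $K$, such that $T>K$ for every reward sequence.

*Proof.* Write the network as
$$Q'(s,a)=c_a+\langle v_a,h(s)\rangle,\qquad h(s)=(Uq(s)+d)_+,\qquad q(s)=(ws+b)_+ .$$
Give each first-layer unit the pre-activation $K^{-1/2}$ at state $1$, and $-1$ at state $-1$. Let $U$ be diagonal, with distinct entries $U_{jj}\in[1/2,1]$. For a small $\theta>0$, set $d_j=\theta-U_{jj}K^{-1/2}$. Then $h_j(1)=\theta$, and every hidden unit is strictly inactive at state $-1$.

Let $\kappa_j=2+2U_{jj}^2$. By Lagrange interpolation, there are numbers $\ell_j$ with $\sum_j\ell_jp(\kappa_j)=p(0)$ for every polynomial $p$ of degree below $K$. Let $D_0$ be the required initial value of $Q'(1,-1)-Q'(-1,-1)$. Set $v_1=0$ and $v_{-1,j}=D_0\ell_j/\theta$. Choose the output biases so that $Q'_0=Q_0+\phi$.

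While the activation pattern is unchanged, a visit to state $-1$ moves only $c_{-1}$. Write $u=\lambda\delta$, $v=v_1$, $h=h(1)$ and $q=q(1)$. A visit to state $1$ gives
$$v\mapsto v+uh,\qquad h\mapsto h+u\big[(1+\|q\|^2)I+2UU^\top\big]v+2u^2(q^\top U^\top v)\,v .$$

Fix $K$, and consider any $K$ steps with $|u|\le1/4$. Constants may now depend on the construction, but not on $\theta$. By induction, $h$, $v$ and the changes in $U,q,d$ are all $O(\theta)$. Up to errors $O(\theta)$, the pair $(h_j,v_j)/\theta$ follows the recursion $(h,v)\mapsto(h+u\kappa_jv,\ v+uh)$ from $(1,0)$. Hence $h_j/\theta=p(\kappa_j)+O(\theta)$, where
$$p(\kappa)=\tfrac12\prod(1+\sqrt\kappa\,u_t)+\tfrac12\prod(1-\sqrt\kappa\,u_t)$$
and the products run over the visits to state $1$ so far. Since $p(\kappa_j)\ge2^{-K}$, the activation pattern is unchanged for small $\theta$.

The function $p$ is a polynomial in $\kappa$ of degree below $K$, and $p(0)=1$. Consequently,
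$$Q'(1,1)=c_1+O(\theta^2),\qquad Q'(-1,-1)=c_{-1},\qquad Q'(1,-1)=c_{-1}+D_0+O(\theta).$$
In the limit $\theta\to0$, the errors on the visited pairs follow the convex combinations of Lemma 3 with $\eta=\lambda$. In that limit, $\|x_k\|_\infty\le R+2$ and $|u|\le2R\lambda<1/4$. There are finitely many reward sequences of length $K$. So, for small enough $\theta$, all of them give $\|x_k\|_\infty\le M/16$ for $k\le K$. Proposition 1 now gives $T>K$. ∎

## VIII. Conclusion

This paper measured how far the equivalence between shaping and initialization in soft Q-learning extends to a trained network. On a two-state task, shaping keeps a correct potential forever. With one hidden ReLU layer, the best initialization keeps it for $\Theta(\lambda^{-2}\min\{W,\lambda^{-1}\})$ steps, and extra width does not improve this order.

The results concern plain gradient updates at low temperature. The two-layer construction relies on cancellation between very large weights. Determining the best lifetime of deeper networks under a norm constraint remains open, as does the case of adaptive optimizers.
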